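# LOWER BOUNDS FOR VARIATIONAL-LIKE INEQUALITIES WITH AN UNKNOWN ADDITIVE KERNEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the variational-like inequality of an invex function with Lipschitz gradient on an infinite-dimensional Hilbert space. The kernel is additive, has Lipschitz constant $\mu>1$, and has norm at most one between the starting point and a solution. A method may evaluate the function and its gradient, but not the kernel. We prove that the worst-case number of evaluations needed to reduce the optimality gap to $\varepsilon$ is $\varepsilon^{-\mu/2}$, up to logarithmic factors, for deterministic and randomized methods alike. For preinvex functions with a prelinear kernel and $\mu>\sqrt2$, the exponent lies between $\mu^2/(4\sqrt{\mu^2-1})$ and $(\mu^2+1)/(4\mu)$, which differ by less than $1/20$.

*Mathematics subject classification:* 49J40, 90C26, 90C60.

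*Key words and phrases:* Variational-like inequalities, preinvex functions, merit functions, oracle complexity.

## 1. Introduction

A variational-like inequality, in the sense of Parida and Sen [12], is a variational inequality in which the difference $v-u$ is replaced by a kernel $\eta(v,u)$. Such inequalities are the optimality conditions for the invex functions of Hanson [7] and for preinvex functions [2, 13]. Noor [11] attached a merit function to them and, following Zhu and Marcotte [15], proposed an iterative method based on the auxiliary principle. His analysis uses three properties of the kernel: additivity, prelinearity, and Lipschitz continuity with a constant $\mu$. The constant $\mu$ enters only as a restriction on the step size, and no rate of convergence is given. We ask what rate these hypotheses can support when the operator is a gradient.

For smooth convex functions, a bound on the initial distance to a minimizer gives accuracy $\varepsilon$ after $O(\varepsilon^{-1/2})$ evaluations, and this is optimal [9, 10]. Hinder, Sidford and Sohoni [8] obtained the same exponent for quasar-convex functions. Fatkhullin, He and Hu [5] obtained polynomial bounds on bounded domains for functions that become convex after an unknown change of variables. In these results the parameter that measures nonconvexity is a factor in the bound and does not affect the exponent. Closest to our setting, Barik, Sra and Honorio [1, Theorem 3.6] proved an $O(\varepsilon^{-1})$ bound for invex functions in terms of the size of the kernel between the starting point and a minimizer. They assume a triangle-type inequality for $\eta$, and their method solves an equation involving $\eta$ at each step.

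In this paper we show that, if the kernel is not available to the method, its Lipschitz constant determines the exponent. For smooth invex functions with an additive kernel, normalized as in [1], the optimal exponent in infinite dimension is exactly $\mu/2$. If the function is preinvex and the kernel has all three properties used in [11], the exponent is $\mu/4+O(1/\mu)$. In the latter case a minimizer lies within unit distance of the starting point. Even so, no method attains the convex rate when $\mu>\sqrt2$, and none attains $O(\varepsilon^{-1})$ when $\mu\ge4$. We know of no earlier lower bound for these classes beyond the convex one.

The main result is the lower bound, Theorem 4.1. Section 3 gives the upper bound against which it is measured.

## 2. Formulation and Basic Results

Let $H$ be a separable infinite-dimensional real Hilbert space. Fix $\mu>1$ and put $\lambda=\sqrt{\mu^2-1}$. The positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $\mu$.

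**DEFINITION 2.1** [7, 11, 13]. Let $\eta:H\times H\to H$. A differentiable function $F:H\to\mathbb R$ is *invex* if
$$F(v)-F(u)\ge\langle F'(u),\eta(v,u)\rangle ,$$
and *preinvex* if
$$F(u+t\eta(v,u))\le(1-t)F(u)+tF(v).$$
The kernel is *prelinear* if
$$\eta(u+t\eta(v,u),z)=(1-t)\eta(u,z)+t\eta(v,z).$$
Each relation is required for all $u,v,z\in H$ and $t\in[0,1]$.

**ASSUMPTION 2.1.** For all $u,v,z\in H$,
$$\eta(u,v)=\eta(u,z)+\eta(z,v),\qquad \|\eta(v,u)\|\le\mu\|v-u\|.$$

We seek $u\in H$ such that
$$\langle F'(u),\eta(v,u)\rangle\ge0\quad\text{for all }v\in H. \tag{2.1}$$
For invex $F$ the solutions are the minimizers of $F$. The merit function of [11, (4.2)] for this problem is
$$\sup_w\{E(u)-E(w)+\langle F'(u)-E'(u),\eta(u,w)\rangle\},$$
where $E$ is an auxiliary function. We take $E=F$, which gives
$$\Psi(u)=F(u)-\min F .$$

**DEFINITION 2.2.** The class $\mathcal I_\mu$ consists of the functions $F$ such that $F'$ is $1$-Lipschitz, $F$ is invex for some kernel satisfying Assumption 2.1, and $\|\eta(u^*,0)\|\le1$ for some minimizer $u^*$. The subclass $\mathcal P_\mu$ is defined by requiring also that this kernel be prelinear and that $F$ be preinvex for it.

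If $F\in\mathcal P_\mu$, preinvexity with $t=1$ shows that $\eta(u^*,0)$ is itself a minimizer. Thus the unit ball contains a solution.

**DEFINITION 2.3.** A *method* queries points $u\in H$, receives $(F(u),F'(u))$, and finally returns a point. Each query, and the output, is a measurable function of a random seed and the earlier answers. For a class $\mathcal C$, let $\mathcal N(\mathcal C,\varepsilon)$ be the least number of queries with which some method achieves $\Psi\le\varepsilon$, with probability at least $1/2$, for every $F\in\mathcal C$.

**REMARK 2.1.** A point $w$ with $E'(w)=E'(u)-\rho F'(u)$ solves the auxiliary inequality [11, (3.2)] for problem (2.1), whatever the kernel. For fixed $E$, the resulting iteration is a method in our sense.

The convergence theorem [11, Theorem 3.2], however, covers only the classical kernel. Indeed, let Assumption 2.1 hold and let $E$ be Fréchet differentiable and strongly preinvex on $H$, that is,
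$$E(u+t\eta(v,u))\le(1-t)E(u)+tE(v)-\beta t(1-t)\|v-u\|^2,\qquad\beta>0.$$
Letting $t\to0$ at $u=0$ shows that $E$ is bounded below. Taking $t=1/2$ shows that minimizing sequences are Cauchy, so $E$ has a unique minimizer $z$. Taking $t=1$ gives $\eta(z,u)=z-u$, and additivity yields $\eta(v,u)=v-u$.

For $F\in\mathcal I_\mu$, normalize $\min F=0$ and put $g(u)=\eta(u,u^*)$. Then $g$ is $\mu$-Lipschitz and
$$\eta(v,u)=g(v)-g(u),\qquad g(u^*)=0,\qquad\|g(0)\|\le1.$$
Smoothness gives $\|F'\|^2\le2F$ and invexity gives $F(0)\le\|F'(0)\|$, so $F(0)\le2$.

Let $V$ be the closed span of $g(H)$, and define
$$h(z)=\sup_{u\in H}\{F(u)+\langle F'(u),z-g(u)\rangle\},\qquad z\in V.$$
The function $h:V\to[0,\infty]$ is convex and lower semicontinuous. By invexity $h\circ g=F$, and in particular $h(0)=0$.

**LEMMA 2.1.** *If the kernel is also prelinear, then for $u\in H$, $v\in V$ and $y\perp V$,*
$$g(u+v)=g(u)+v,\qquad \|g(u+y)-g(u)\|\le\lambda\|y\|.$$

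*Proof.* Put $S=g(H)$ and $\pi(u)=u-g(u)$. Prelinearity shows that $S$ is convex and that $g(\pi(u)+x)=x$ for $x\in S$. Hence
$$\|z\|\le\mu\|z+\pi(u')-\pi(u)\|\qquad(z\in S-S,\ u,u'\in H).$$
The curve $t\mapsto\pi(u+tv)$ is Lipschitz and has its increments in $V$. Let $\zeta\in V$ be its derivative at a point of differentiability. If $z$ is in the span of $S$, then $sz\in S-S$ for small $s>0$. Apply the inequality to $sz$, divide by $s$, and let $s\to0$. This gives $\|z\|\le\mu\|z+\zeta\|$. By density we may take $z=-\zeta$, so $\zeta=0$. The curve is therefore constant, which is the first assertion.

For $q=g(u+y)-g(u)$ we now have $g(u+y+\lambda^{-2}q)-g(u)=\mu^2\lambda^{-2}q$. The Lipschitz condition gives $\mu^2\lambda^{-4}\|q\|^2\le\|y\|^2+\lambda^{-4}\|q\|^2$, which is the second assertion. ∎

## 3. Iterative Methods

The cost of a descent method depends on how large $\|g\|$ becomes along its path. We first bound this growth.

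Call $m\in H$ a *$\sigma$-gradient at $u$* if
$$h(z)\ge F(u)-\sigma+\langle m,z-g(u)\rangle\quad\text{for all }z\in V. \tag{3.1}$$
These vectors form a convex set, and $F'(u)$ is a $0$-gradient. Taking $z=0$ gives
$$\langle m,g(u)\rangle\ge F(u)-\sigma. \tag{3.2}$$
If $F(u^+)\le F(u)$, a $\sigma$-gradient $m$ at $u$ is a $\sigma^+$-gradient at $u^+$, where
$$\sigma^+=\sigma+\mu\|m\|\,\|u^+-u\|. \tag{3.3}$$

Given $\theta>0$, call a step $u^+=u-sm$ with $s\ge0$ *admissible* if $F(u)>0$, the vector $m$ is a $2\mu\theta^3F(u)$-gradient at $u$, and
$$s\|m\|^2\le\theta F(u),\qquad F(u)-F(u^+)\ge(1-\theta)s\|m\|^2 .$$

**LEMMA 3.1.** *Let $F\in\mathcal I_\mu$ and $\gamma=(\mu-1)/2$, or let $F\in\mathcal P_\mu$ and $\gamma=(\mu-1)^2/(4\mu)$. Let $\theta$ be sufficiently small in terms of $\mu$. If $u$ is reached from $0$ by admissible steps and $F(u)>0$, then*
$$\|g(u)\|\le2\,(F(0)/F(u))^{\gamma+C\theta}.$$

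*Proof.* We divide the steps into consecutive groups. Admissibility is invariant under rescaling, and this proof does not use the Lipschitz constant of $F'$. So we may assume $\|g\|=F=1$ at the start of a group. For one step, write $g,g^+$ for the old and new values of $g$, write $D$ for the decrease of $F$, and let $a$ be the orthogonal projection of $m$ on $V$.

If the first step has $\|m\|\ge2\mu/\gamma$, it forms a group by itself. In that case
$$\|g^+\|\le1+\mu s\|m\|\le1+\gamma D. \tag{3.4}$$

Otherwise, continue the group until $F\le1-\theta$ for the first time, or until the steps run out. Within this group $\sum s\|m\|^2\le3\theta$. While $\|g\|\le2$, inequality (3.2) gives $\|a\|\ge1/4$, and hence $\|g^+-g\|\le4\mu s\|m\|^2$. By induction, throughout the group,
$$\|g\|\le1+12\mu\theta\le2,\qquad \|a\|\ge\tfrac14,\qquad \|g^+-g\|^2=O(\theta D).$$

As in [4], we use a Moreau envelope as a potential. Let
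$$\tilde h(z)=\min_{z'\in V}\Big\{h(z')+\frac{\|z-z'\|^2}{2\theta^2}\Big\},\qquad p=\tilde h'(g).$$
Then $\tilde h$ is convex, $0\le\tilde h\le h$, and $p\in\partial h(g-\theta^2p)$. Convexity and (3.1) give
$$\langle p,g\rangle\ge\tilde h(g)\ge F(u)-2\mu\theta^3-\tfrac12\theta^2\|a\|^2. \tag{3.5}$$
We also have
$$F(u)\ge h(g-\theta^2p)+\theta^2\|p\|^2\ge F(u)-2\mu\theta^3-\theta^2\langle a,p\rangle+\theta^2\|p\|^2 .$$
Thus $\|p\|^2\le\|a\|^2+4\mu\theta$, and so $\|p\|\le(1+O(\theta))\|a\|$. It follows that, for $0\le k\le1/2$,
$$\|g-kp\|^2\le1-2k+(k^2+O(\theta))\|a\|^2. \tag{3.6}$$

We claim that, for a suitable $k$,
$$\langle g-kp,\,g^+-g\rangle\le(\gamma+k+O(\theta))D. \tag{3.7}$$
For $\mathcal I_\mu$, take $k=1/2$ and combine (3.6) with $\|g^+-g\|\le\mu s\|m\|$.

For $\mathcal P_\mu$, take $k=(\mu-1)/(2\mu)$, so that
$$\mu(1-2k)=1,\qquad \mu k^2=\gamma,\qquad \gamma+k=\lambda^2/(4\mu).$$
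Lemma 2.1 gives $\|g^+-g+sa\|\le\lambda s\|m-a\|$. Hence the left side of (3.7) is at most
$$s\Big(-\langle g,a\rangle+k\langle p,a\rangle+\mu\|g-kp\|^2+\frac{\lambda^2}{4\mu}\|m-a\|^2\Big).$$
By (3.2) and (3.6), this is at most $(\gamma+k+O(\theta))s\|m\|^2$, which proves (3.7).

Since $\tilde h(g^+)\ge\tilde h(g)+\langle p,g^+-g\rangle$, inequality (3.7) implies
$$\tfrac12\|g^+\|^2-\tfrac12\|g\|^2+k\big(\tilde h(g)-\tilde h(g^+)\big)\le(\gamma+k+O(\theta))D .$$
Sum this over a group with total decrease $T\ge\theta$. At its start $\tilde h\ge1-O(\theta^2)$, by (3.5) and $\|m\|<2\mu/\gamma$. At its end $\tilde h\le1-T$. Therefore
$$\log\|g_{\rm end}\|\le\tfrac12(\|g_{\rm end}\|^2-1)\le(\gamma+C\theta)T\le(\gamma+C\theta)\log(1/F_{\rm end}).$$
By (3.4), the resulting bound also holds for groups of the first kind. An unfinished last group increases $\|g\|$ by a factor of at most $2$. Multiplying over the groups proves the lemma. ∎

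The following algorithm averages gradients as in Wolfe's conjugate subgradient method [14]. The use of bisection to accelerate without convexity is taken from [8].

**ALGORITHM 3.1.** Put $\theta=1/\log(1/\varepsilon)$, $\delta=\theta^3\varepsilon$ and $u=0$.

(a) Begin a cycle by setting $\phi=F(u)$ and $m=F'(u)$.

(b) Let $p=F'(u)$. Replace $m$ by the point of least norm on the segment $[m,p]$, and replace $u$ by $u-\frac\theta2p$. If $F(u)\le\phi-\delta$, go to (a).

(c) Stop if $m=0$. Otherwise put $\bar s=2\delta/\|m\|^2$ and
$$\chi(s)=F(u-sm)-F(u)+(1-\theta)s\|m\|^2 .$$
If $\chi(\bar s)\le0$, let $s=\bar s$. If not, bisect $[0,\bar s]$ until its length is at most $\theta/2$, keeping $\chi\le0$ at the left end and $\chi>0$ at the right end, and let $s$ be the left end. Replace $u$ by $u-sm$. Go to (a) if $F(u)\le\phi-\delta$, and to (b) otherwise.

The output is the best point queried.

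**THEOREM 3.1.** *Let $\mu>1$ and let $\varepsilon$ be sufficiently small. Algorithm 3.1 finds a point with $\Psi\le\varepsilon$ within*

(i) *$C\varepsilon^{-\mu/2}\log^5(1/\varepsilon)$ queries, if $F\in\mathcal I_\mu$;*

(ii) *$C\varepsilon^{-(\mu^2+1)/(4\mu)}\log^5(1/\varepsilon)$ queries, if $F\in\mathcal P_\mu$.*

*Proof.* We consider the run only while $F(u)>\varepsilon$. The steps in (b) are admissible by smoothness.

At each move, $\|m\|$ is at most the norm of the direction used. By (3.3), a move with decrease $D$ therefore adds at most $2\mu D$ to the error of $m$. So $m$ is a $2\mu\delta$-gradient until the cycle ends. In particular $m\ne0$ by (3.2), and the steps in (c) are admissible. Lemma 3.1 gives
$$\|g(u)\|\le G:=2(2/\varepsilon)^{\gamma+C\theta}=O(\varepsilon^{-\gamma}).$$
By (3.2), $\|m\|\ge\phi/(2G)$ during a cycle. Each bisection thus takes $O(\log(1/\varepsilon))$ queries.

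If (c) does not end the cycle, then bisection was used. The derivative $\chi'$ is positive somewhere in the last interval and is $\|m\|^2$-Lipschitz. Hence the next gradient satisfies $\langle p,m\rangle\le(1-\beta)\|m\|^2$, where $\beta=\theta/2$. For $t=\beta\|m\|^2/\|p\|^2$ we obtain
$$\Big\|\frac{m+tp}{1+t}\Big\|^2\le\frac{1+(2-\beta)t}{(1+t)^2}\|m\|^2\le\frac{\|m\|^2}{1+\beta t}.$$
So the next execution of (b) increases $\|m\|^{-2}$ by at least $\beta^2\|p\|^{-2}$.

Suppose a cycle executes (b) $n+1$ times. Its first $n$ gradients satisfy $\frac\theta4\sum\|p_i\|^2\le\delta$. By the Cauchy–Schwarz inequality,
$$\frac{4G^2}{\phi^2}\ge\beta^2\sum_{i\le n}\|p_i\|^{-2}\ge\frac{n^2}{16\varepsilon},$$
so $n\le8G\sqrt\varepsilon/\phi$.

The decrease $T$ in a completed cycle is at least $\delta$. Because of the first step, it is also at least $\theta\phi^2/(4G^2)$. Taking the geometric mean gives $T\ge\theta^2\sqrt\varepsilon\,\phi/(2G)$. Consequently
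$$n+1\le\frac{10\,G}{\theta^3\sqrt\varepsilon}\cdot\frac T\phi .$$
Over the cycles that end with $F>\varepsilon$, the ratios $T/\phi$ sum to at most $\log(2/\varepsilon)$. The remaining cycle has $n\le8G/\sqrt\varepsilon$. The total number of queries is therefore $O(\varepsilon^{-\gamma-1/2}\log^5(1/\varepsilon))$, which gives (i) and (ii). ∎

## 4. Lower Bounds for the Merit Function

The hard instances are built from a Lipschitz map that spreads a heavy-tailed nonnegative vector into a constant one, while preserving the sum and the zeros of every vector. Its Lipschitz constant determines how heavy the tail may be.

Fix $0\le\alpha<1$ and $0<\omega<1$, to be chosen in terms of $\mu$, and put
$$\kappa=\alpha+\omega,\qquad b=\frac{1+\alpha\omega}{(1+\alpha)(1+\omega)} .$$
Then $1/2<b<1$ and $b/(1-b)=(1+\alpha\omega)/\kappa$. For $v\in\mathbb R^M$, write $\bar v_i=(v_1+\dots+v_i)/i$. The vector of ones is denoted by $\mathbf 1$.

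**LEMMA 4.1.** *For every $M\ge2$ there is a map $\Gamma:\mathbb R_+^M\to\mathbb R_+^M$ with the following properties.*

(i) *The map $\kappa\Gamma-\alpha I$ is nonexpansive.*

(ii) *The map $\Gamma$ preserves the sum of the coordinates.*

(iii) *If $v_i=v_j$, then $\Gamma_i(v)=\Gamma_j(v)$. If $v_i=0$, then $\Gamma_i(v)=0$.*

(iv) *We have $\Gamma(v)=\bar v_M\mathbf 1$ whenever $v$ is nonincreasing and*
$$v_i\ge(1-b)\bar v_{i-1}+\frac{(1-b)^2}{b}\,\bar v_M\qquad(2\le i\le M). \tag{4.1}$$

*Proof. Step 1: a linear contraction.* This step is a discrete relative of the fact that the identity minus the averaging operator is an isometry of $L^2(0,\infty)$ [3]. Given $v\in\mathbb R^M$, consider the following $M$ linear equations for $Q$, where $e=\omega v-Q$:
$$\bar e_M=0,\qquad(1+\omega)(v_i-Q_i)=\bar e_{i-1}\quad(i\ge2).$$
A solution satisfies $v_i-\omega Q_i=\bar e_{i-1}-e_i$ for $i\ge2$. Since $\bar e_M=0$, Helmert's identity gives $\|e\|^2=\sum_{i\ge2}\frac{i-1}{i}(e_i-\bar e_{i-1})^2$. Therefore
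$$(1-\omega^2)(\|v\|^2-\|Q\|^2)=\|v-\omega Q\|^2-\|e\|^2\ge0 .$$
So the system has a unique solution $Q=Wv$, and $\|W\|\le1$.

*Step 2: imposing order.* Let $K=\{y:y_1\ge\dots\ge y_M\}$. Its polar cone is
$$K^\circ=\{n:\bar n_i\le0\text{ for all }i,\ \bar n_M=0\}.$$
By Moreau's decomposition, every $z$ is uniquely $y+n$ with $y\in K$, $n\in K^\circ$ and $y\perp n$, and $n=n(z)$ is nonexpansive. Summation by parts shows that
$$y_i>y_{i+1}\quad\Longrightarrow\quad\bar n_i=0. \tag{4.2}$$

Since $\alpha<1$, the equation $z=\alpha v+W(v-\alpha n(z))$ has a unique solution $z=y+n$. Put $Q=y-\alpha v$, so that $Q+n=W(v-\alpha n)$. Let $\delta$ denote the difference between the quantities belonging to two inputs. Expanding $\|\delta Q+\delta n\|^2\le\|\delta v-\alpha\,\delta n\|^2$ gives
$$\|\delta Q\|^2+2\langle\delta y,\delta n\rangle+(1-\alpha^2)\|\delta n\|^2\le\|\delta v\|^2 .$$
As $\langle\delta y,\delta n\rangle\ge0$, the map $v\mapsto y-\alpha v$ is nonexpansive.

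Written out, the equations for $y$ and $n$ are
$$e=\kappa v-y-(1+\alpha\omega)n,\qquad\bar e_M=0, \tag{4.3}$$
$$y_i=(1+\alpha)(v_i-n_i)-\frac{\bar e_{i-1}}{1+\omega}\qquad(i\ge2). \tag{4.4}$$
In particular $\bar y_M=\kappa\bar v_M$. Given (4.3), elimination of $n_i$ shows that (4.4) is equivalent to
$$(i-1+b)\,\bar e_{i-1}=i\,\bar e_i+c_1v_i+c_2y_i\qquad(i\ge2), \tag{4.5}$$
where $c_1=(1-\alpha)(1-\omega)>0$ and $c_2=\alpha(1-\omega)/(1+\alpha)\in[0,1)$.

*Step 3: signs and ties.* Let $v\in K$ and $v\ge0$. Suppose that $y_M=-t<0$. Since $\bar y_M\ge0$, there is a $k$ with $y_k>y_{k+1}=\dots=y_M$. By (4.2) and (4.3),
$$k\bar e_k=-\sum_{i>k}(\kappa v_i+t)\le-(M-k)t .$$
Backward induction in (4.5) gives instead $k\bar e_k\ge-(M-k)c_2t$, a contradiction. Hence $y\ge0$, and (4.5) then yields
$$\bar e_1\ge\bar e_2\ge\dots\ge\bar e_M=0 .$$
If $v_M=0$, then (4.4) and $n_M\ge0$ give $y_M=0$.

Suppose next that $v_i=v_{i+1}$ but $y_i>y_{i+1}$. By (4.2), $n_i\ge0\ge n_{i+1}$. If $i\ge2$, equation (4.4) gives $y_i\le y_{i+1}$. If $i=1$, then $n_1=0$ and
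$$y_1=\kappa v_1-\bar e_1\le(1+\alpha)v_2-\frac{\bar e_1}{1+\omega}\le y_2 .$$
Both cases are contradictory, so ties are preserved.

Define $\Gamma(v)=y/\kappa$ on $K\cap\mathbb R^M_+$, and extend $\Gamma$ so that it commutes with permutations. The extension is well defined because ties are preserved, and it satisfies (ii) and (iii). Property (i) holds on each of the finitely many closed convex sets obtained by permuting $K\cap\mathbb R_+^M$. Subdividing a segment among these sets proves it on $\mathbb R^M_+$.

*Step 4: proof of* (iv). Put $y=\kappa\bar v_M\mathbf 1$. Define $e$ by (4.5) and $\bar e_M=0$, and then $n$ by (4.3). We have $\bar n_M=0$, so $y\perp n$. By the uniqueness in Step 2, it suffices to prove $n\in K^\circ$, that is,
$$\bar e_i\ge\kappa(\bar v_i-\bar v_M)\quad\text{for all }i.$$
This holds for $i=M$. Suppose it holds for $i$. Using $\kappa+c_1=\kappa b/(1-b)$ and (4.1), we get
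$$\begin{aligned}(i-1+b)\bar e_{i-1}&\ge\kappa(i-1)(\bar v_{i-1}-\bar v_M)+(\kappa+c_1)v_i-\kappa\bar v_M\\&\ge\kappa(i-1+b)(\bar v_{i-1}-\bar v_M).\end{aligned}$$
This completes the induction. ∎

We now pass to a low dimension, where the map can be smoothed at small cost.

**LEMMA 4.2.** *Let $\ell\ge2$ be an integer and $d=\ell^2$. Index the coordinates of $\mathbb R^{d+1}$ by $0,\dots,d$. There are positive vectors $w,r\in\mathbb R^{d+1}$ and a $C^1$ map $\Delta:\mathbb R^{d+1}\to\mathbb R^{d+1}$ with the following properties.*

(i) *$\|w\|=1$, $\ w_0^2\asymp e^{-\ell}$, $\ r_0/w_0\asymp e^{b\ell}$, and $\|r+\Delta(r)\|=O(\ell)$.*

(ii) *The map $\omega I+\kappa\Delta$ is nonexpansive, and $\Delta'$ is $O(\ell)$-Lipschitz.*

(iii) *$\langle w,\Delta(x)\rangle=0$ for all $x$. If $\Delta_j(x)\ne0$, then $x_j\ge3$ and $x_j+\Delta_j(x)\ge3$.*

*Proof.* Put $m_j=(\ell-1)^{d-j}\ell^j$, $M=m_d$ and $a=1-b/\ell$. Divide $\{1,\dots,M\}$ into the blocks $B_0=\{1,\dots,m_0\}$ and $B_j=\{m_{j-1}+1,\dots,m_j\}$ for $1\le j\le d$.

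Let $\rho\in\mathbb R^M$ equal $a^{-d}$ on $B_0$ and $(1-b)a^{j-1-d}$ on $B_j$. It is nonincreasing, and induction gives $\bar\rho_{m_j}=a^{j-d}$. Thus $\bar\rho_M=1$ and $\rho_i\ge(1-b)\bar\rho_{i-1}$. The number $k=1/(2b-1)$ satisfies $b^2k\ge(1-b)^2(k+1)$. Hence $v=\rho+k\mathbf 1$ satisfies (4.1), and $\Gamma(v)=(k+1)\mathbf 1$.

Put $w_j=(|B_j|/M)^{1/2}$, and identify $x\in\mathbb R^{d+1}$ with the vector that equals $x_j/w_j$ on $B_j$. This multiplies all norms by the same factor. By Lemma 4.1(iii), $\Gamma$ induces a map of $\mathbb R^{d+1}_+$, again denoted by $\Gamma$. It preserves $\langle w,x\rangle$ and zero coordinates, and $\kappa\Gamma-\alpha I$ is nonexpansive. If $r$ corresponds to $v$, then
$$\Gamma(r)=(k+1)w,\qquad w_0^2=(1-1/\ell)^{d}\asymp e^{-\ell},\qquad r_0/w_0=a^{-d}+k\asymp e^{b\ell}.$$

Let $\Delta^0(x)=\Gamma(x_+)-x_+$, where $x_+$ is the positive part of $x$. Then
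$$\omega x+\kappa\Delta^0(x)=(\kappa\Gamma-\alpha I)(x_+)+\omega(x-x_+).$$
On each closed orthant the two terms depend on, and are supported in, complementary sets of coordinates. So this map is nonexpansive on each orthant, and hence everywhere. In particular $\Delta^0$ is $O(1)$-Lipschitz.

Define $\Delta(x)$ as the mean of $\Delta^0(x-\xi)$ over $\xi\in[3,5]^{d+1}$. Averaging preserves nonexpansiveness. The uniform density on this cube differs from its translate by $y$ by at most $\sqrt{d+1}\,\|y\|$ in $L^1$. This proves (ii).

We have $\|\Delta(r)-\Delta^0(r)\|=O(\ell)$, which completes (i). Finally, $\Delta_j^0(x-\xi)$ vanishes if $x_j\le3$, and is at least $-(x_j-3)$ otherwise. Together with $\langle w,\Delta^0\rangle=0$, this gives (iii). ∎

**THEOREM 4.1.** *For all sufficiently small $\varepsilon$,*
$$\mathcal N(\mathcal I_\mu,\varepsilon)\ge c\,\big(\varepsilon\log^3(1/\varepsilon)\big)^{-\mu/2}\qquad\text{if }\mu>1, \tag{4.6}$$
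$$\mathcal N(\mathcal P_\mu,\varepsilon)\ge c\,\big(\varepsilon\log^3(1/\varepsilon)\big)^{-\mu^2/(4\sqrt{\mu^2-1})}\qquad\text{if }\mu>\sqrt2. \tag{4.7}$$

*Proof.* For (4.6) take $\alpha=0$ and $\omega=1/\mu$. For (4.7) take $\alpha=\omega=1/\lambda<1$. In both cases the exponent to be proved is
$$\frac{1+\alpha\omega}{2(\alpha+\omega)}=\frac{b}{2(1-b)}. \tag{4.8}$$

*Step 1: a convex function invariant under $\Delta$.* Apply Lemma 4.2 and put
$$N=\Big\lfloor\tfrac14\sqrt{r_0/w_0}\Big\rfloor\asymp e^{b\ell/2},\qquad\tau=w_0N\asymp e^{-(1-b)\ell/2}.$$
Since $1/2<b<1$, for large $\ell$ we have $w_0\le\tau^2\le1$. Also $w_0r_0\ge16\tau^2$.

Let $U=\mathbb R^N\times\mathbb R^d$, with points $X=(z,x_1,\dots,x_d)$. Regard $\mathbb R^{d+1}$ as the subspace on which $z=x_0\mathbf 1/\sqrt N$. Extend $\Delta$ to $U$ by composing it with the orthogonal projection on this subspace, so that $x_0=\sum z_i/\sqrt N$. The properties in Lemma 4.2 persist.

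We use the maximum function of Nemirovski and Yudin [9], smoothed in the manner of Guzmán and Nemirovski [6]:
$$\Lambda(z)=\max_\pi\Big\{\sum_{i=1}^N\pi_is_i-\frac\tau2\|\pi\|^2\Big\},\qquad s_i=\sqrt N z_i+2\tau(N+1-i).$$
Here $\pi$ runs over the probability simplex. The maximizer is the projection of $s/\tau$ on the simplex, and $\Lambda'=\sqrt N\pi$. Thus $\Lambda$ is convex, $\|\Lambda'\|\le\sqrt N$, and $\Lambda'$ is $(1/w_0)$-Lipschitz. The maximizer has $\pi_i=0$ whenever $s_i<\max_js_j-\tau$. Moreover,
$$x_0\le\sqrt N\max_iz_i\le\Lambda(z),\qquad\Lambda(0)\le2\tau N,\qquad\Lambda\big(z+t\mathbf 1/\sqrt N\big)=\Lambda(z)+t. \tag{4.9}$$

Let $\psi(t)$ equal $0$ for $t\le-1$, $(t+1)^2/4$ for $|t|\le1$, and $t$ for $t\ge1$. Define the nonnegative convex functions
$$f_0(X)=w_0\psi(\Lambda(z))+\sum_{j=1}^dw_j\psi(x_j),\qquad f=3\tau^2\,\psi\Big(\frac{f_0}{3\tau^2}-2\Big).$$
The gradient $f_0'$ is $2$-Lipschitz and has norm at most $\sqrt2$. In particular $\|f_0'\|^2\le4f_0$. The outer function in $f$ is affine where $f_0\ge9\tau^2$. It follows that $f'$ is $8$-Lipschitz and has norm at most $\sqrt2$.

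The point $X^*=(0,-1,\dots,-1)$ has norm $\ell$. It satisfies $f_0(X^*)\le w_0(2\tau N+1)\le3\tau^2$, so $f(X^*)=0$.

The property of $f$ that we need is
$$f\big(X+\Delta(X-Y)\big)=f(X)\qquad(X,Y\in U,\ \|Y\|\le1). \tag{4.10}$$
To see this, let $\Delta_j=\Delta_j(X-Y)$. If $\Delta_j\neq0$, Lemma 4.2(iii) gives $x_j\ge2$ and $x_j+\Delta_j\ge2$. So the $j$-th term of $f_0$ changes by exactly $w_j\Delta_j$. For $j=0$ this uses (4.9). These changes sum to zero.

*Step 2: the kernels.* We define a function $\Phi$ and a map $g$ on $U\times U$, and put $\eta(v,u)=g(v)-g(u)$. The starting point is $u^0=(r,0)$.

For (4.6), let
$$\Phi(X,Y)=f(X),\qquad g(X,Y)=(X+\Delta(X),0).$$
By Lemma 4.2(ii), $g$ is $\mu$-Lipschitz. By (4.10), $f(X'+\Delta(X))=f(X')$ for all $X'$ near $X$. Hence $\Phi\circ g=\Phi$ and $\Phi'\circ g=\Phi'$. The gradient inequality for the convex function $\Phi$ between $g(u)$ and $g(v)$ is therefore the invexity inequality between $u$ and $v$. The minimizer $u^*=(X^*,0)$ is fixed by $g$, so $\|\eta(u^*,u^0)\|=O(\ell)$.

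For (4.7), let
$$A(X,Y)=X+\Delta(X-Y),\qquad\Phi=f\circ A,\qquad g=(A,A).$$
Since $A(X+Z,Y+Z)=A(X,Y)+Z$, we have
$$A(u+t\eta(v,u))=(1-t)A(u)+tA(v).$$
So $\eta$ is prelinear and $\Phi$ is preinvex, hence also invex. Next,
$$A(X,Y)=\tfrac12(X+Y)+\tfrac12(I+2\Delta)(X-Y),$$
and $I+2\Delta$ is $\lambda$-Lipschitz. An increment $(X,Y)$ of the argument thus changes $g$ by at most
$$\frac{\|X+Y\|+\lambda\|X-Y\|}{\sqrt2}\le\mu\|(X,Y)\| .$$
With $Z=X^*-r-\Delta(r)$, the point $u^*=u^0+(Z,Z)$ is a minimizer, and $\|\eta(u^*,u^0)\|=\sqrt2\|Z\|=O(\ell)$.

In both cases $\min\Phi=0$ and
$$\Phi(X,Y)=f(X)\quad\text{for }\|Y\|\le1. \tag{4.11}$$
By Lemma 4.2(ii) and the bounds on $f'$, we may choose $L,R\asymp\ell$ so that $\Phi'$ is $L$-Lipschitz and $\|\eta(u^*,u^0)\|\le R$. For any linear isometry $J:U\times U\to H$, the function
$$F(u)=\frac{\Phi(u^0+RJ^*u)}{LR^2} \tag{4.12}$$
then belongs to the required class. Its kernel is $R^{-1}J\eta(u^0+RJ^*v,\,u^0+RJ^*u)$.

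*Step 3: the choice of $J$.* Consider a method with queries $\xi_1,\dots,\xi_{N-1}$ and output $\xi_N$. We map the coordinate vectors of $U\times U$ to distinct members of a fixed orthonormal sequence in $H$. The coefficients of any random vector along this sequence tend to zero in probability, which makes the choices below possible.

Let $f^{(t)}$ be defined like $f$, but with $\pi$ supported on $\{1,\dots,t\}$. It depends only on $z_1,\dots,z_t$ and $x_1,\dots,x_d$. First fix the images of the axes $x_1,\dots,x_d$. Then simulate the method as follows.

Once the random vectors $\xi_1,\dots,\xi_t$ are defined, choose a nonrandom unused image $a_t$ for the axis $z_t$ such that
$$R\sqrt N\,|\langle\xi_j,a_t\rangle|\le\tau/4\quad\text{for all }j\le t$$
with probability at least $1-1/(8N)$. If $t<N$, answer the query $\xi_t$ using (4.12) with $f^{(t)}(X)$ in place of $\Phi(X,Y)$. This involves only the axes already placed, and it defines $\xi_{t+1}$. Finally, place the $Y$-axes so that, with probability at least $7/8$, all the points $u^0+RJ^*\xi_t$ have $\|Y\|<1$.

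All these events hold together with probability at least $3/4$. When they do, the point $u^0+RJ^*\xi_t$ satisfies $|\sqrt Nz_i-r_0|\le\tau/4$ for every $i\ge t$. Hence $s_i\le s_t-3\tau/2$ for $i>t$. Together with (4.11), this shows that $\Phi=f^{(t)}$ near that point. By induction on $t$, the simulated run is the true run on $F$.

At the output, (4.9) gives $f_0\ge w_0(r_0-\tau/4)\ge15\tau^2$, and so $f\ge9\tau^2$. Thus, with probability at least $3/4$,
$$\Psi(\xi_N)\ge\frac{9\tau^2}{LR^2}\ge c\,\ell^{-3}e^{-(1-b)\ell}.$$
Let $\ell$ be the largest integer for which the right side exceeds $\varepsilon$. Then $N-1$ queries do not suffice, and $\ell\asymp\log(1/\varepsilon)$. By the maximality of $\ell$,
$$N\asymp e^{b\ell/2}\ge c\,\big(\varepsilon\log^3(1/\varepsilon)\big)^{-b/(2(1-b))}.$$
In view of (4.8), this proves both bounds. ∎

**COROLLARY 4.1.** *For every $\mu>1$,*
$$\lim_{\varepsilon\to0}\frac{\log\mathcal N(\mathcal I_\mu,\varepsilon)}{\log(1/\varepsilon)}=\frac\mu2 .$$
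*For $\mu>\sqrt2$, the corresponding lower and upper limits for $\mathcal P_\mu$ lie in the interval*
$$\Big[\tfrac14(\lambda+\lambda^{-1}),\ \tfrac14(\mu+\mu^{-1})\Big],$$
*whose length is less than $1/20$. Its left end exceeds $1/2$, and exceeds $1$ if $\mu\ge4$.*

*Proof.* Combine Theorems 3.1 and 4.1. With $t=(\mu\lambda)^{-1/2}<1$, the length of the interval is
$$\frac{1-t^2}{4(\mu+\lambda)}\le\frac{t(1-t^2)}8\le\frac1{12\sqrt3}<\frac1{20}.$$
The statements about the left end follow from $\lambda>1$, and from $\lambda\ge\sqrt{15}$ when $\mu\ge4$. ∎

**REMARK 4.1.** The restriction to methods that do not know the kernel is necessary for (4.7). By Lemma 2.1, a function in $\mathcal P_\mu$ is convex on $V$ and has a global minimizer in the unit ball of $V$. If the orthogonal projection on $V$ is known, Nesterov's method [10] needs only $O(\varepsilon^{-1/2})$ queries.

The two lower bounds also differ in nature. The function used for (4.6) is convex, with minimizers that are near the starting point as measured by $\eta$ but far from it in norm. The function used for (4.7) has a minimizer in the unit ball.

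**REMARK 4.2.** We have not found the exact exponent for $\mathcal P_\mu$. For $1<\mu\le\sqrt2$ our construction gives nothing beyond the convex exponent $1/2$, while Theorem 3.1 gives an exponent below $0.531$. We do not know whether the convex rate holds in this range.
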